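# On Two-Sided Proximity for the General Resource Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** resource allocation, proximity, submodular function, oracle complexity, randomized algorithm.

## Abstract

It is shown that the proximity theorem of Moriguchi and Shioura (2004) cannot be made two-sided at the same cost. For $n$ variables and scaling unit $s$, that theorem bounds an optimal solution from below to within $s$, but from above only to within about $ns$. Let $B$ be the amount of resource, $n\ge 33$, and $0\le\varepsilon<B/2$. We prove that approximating an optimal solution to within $\varepsilon$ in every component takes $\Theta(n\log(2+B/(n+\varepsilon)))$ evaluations of the objective terms in the worst case. The corrected scaling algorithm, stopped early, attains this bound. The lower bound holds even for randomized algorithms that know the constraints and estimate only one variable. For nested constraints randomization does help, and the tight bound is $\Theta(n\log(2+B/(n+\varepsilon\sqrt n)))$.

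## 1 Introduction

We consider the allocation of $B$ units of a resource to activities $N=\{1,\dots,n\}$ under submodular constraints (see Ibaraki and Katoh (1988)):

$$
\text{(GAP)}\quad\left|\ \begin{array}{ll}\text{Maximize}&\sum_{j\in N}f_j(x_j)\\ \text{subject to}&x(N)=B,\quad x(A)\le r(A)\ \ (A\subseteq N),\\&\boldsymbol x\ge\boldsymbol 0,\quad \boldsymbol x\in\mathbb Z^n.\end{array}\right.
$$

Here $x(A)=\sum_{j\in A}x_j$, each $f_j:\mathbb Z\to\mathbb R$ is concave, $B$ is a positive integer, and $r:2^N\to\mathbb Z$ is submodular. We assume that a feasible solution exists. In the *nested* problem the constraints $x(A)\le r(A)$ amount to $x_1+\dots+x_k\le b_k$ $(1\le k<n)$ and $x_j\le d_j$ $(j\in N)$. In the *simple* problem they are absent.

Moriguchi and Shioura (2004) corrected the scaling algorithm of Hochbaum (1994) for (GAP). A phase with scaling unit $s$ uses $\mathrm O(n)$ function values and returns a feasible solution $\boldsymbol x^{(s)}$ such that some optimal solution $\boldsymbol x^*$ satisfies

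$$-(s-1)\le x^*_j-x^{(s)}_j\le (n-1)(s-1)\qquad(j\in N).\tag{1.1}$$

The left inequality is their proximity theorem. The right one follows because both vectors have sum $B$. The purpose of this paper is to determine how far any procedure can reduce the factor $n-1$.

We call a feasible solution *$\varepsilon$-accurate* if it is within $\varepsilon$ of some optimal solution in every component. An algorithm is given the constraints in full. It learns the objective only through *evaluations*, each returning one exact value $f_j(z)$, and we count only these. A randomized algorithm must succeed with probability at least $2/3$ on every instance, and its cost is the worst-case expected number of evaluations.

**Theorem 1.1.** *Let $n\ge33$ and $0\le\varepsilon<B/2$. The number of evaluations necessary and sufficient for finding an $\varepsilon$-accurate solution is:*

(a) $\Theta\big(n\log(2+\frac{B}{n+\varepsilon})\big)$ *for deterministic algorithms, on each of the simple, nested, and general problems;*

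(b) $\Theta\big(n\log(2+\frac{B}{n+\varepsilon})\big)$ *for randomized algorithms on the general problem;*

(c) $\Theta\big(n\log(2+\frac{B}{n+\varepsilon\sqrt n})\big)$ *for randomized algorithms on the simple and nested problems.*

*The lower bounds hold even if only $x_n^*$ is to be estimated.*

The main result is the lower bound in (b). It implies that estimating one variable to within $n$ is as hard, up to a constant factor, as solving (GAP) exactly. A scaling phase distributes at most $2ns$ units, and substituting $B=2ns$ gives the following.

**Corollary 1.2.** *For every $C>0$ there is $c>0$ with the following property. If $n\ge33$, $s\ge1/c$, and $B=2ns$, then no randomized algorithm with at most $Cn$ evaluations guarantees accuracy $cns$ for the general problem, or accuracy $c\sqrt n\,s$ for the simple problem.*

Thus the right side of (1.1) has the best possible order for a phase with $\mathrm O(n)$ evaluations. So does the left side, since a smaller one-sided error would give a smaller two-sided error.

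Frederickson and Johnson (1982) and Hochbaum (1994) gave lower bounds of order $n\log(B/n)$ for exact solution in the comparison model. Stretching such instances by a factor of order $\varepsilon$ yields only $n\log(B/(n\varepsilon))$, which is the cost of the one-sided guarantee. Two-sided proximity bounds linear in $n$ are known for scaled local optima (Moriguchi et al. (2002)) and for the continuous relaxation (Moriguchi et al. (2011)). These concern particular approximate solutions and do not restrict other procedures. To our knowledge, the dependence on $n$ inside the logarithm has not been determined before.

## 2 The Scaling Algorithm and the Simple Problem

A vector $\boldsymbol x\in\mathbb Z_+^n$ is called *admissible* if $x(N)\le B$ and $x(A)\le r(A)$ for all $A$. The saturation capacity $\widehat c(\boldsymbol x,i)$ is the largest increase of $x_i$ that keeps $\boldsymbol x$ admissible. We put $\Delta_j(z)=f_j(z+1)-f_j(z)$. Given a lower bound $\boldsymbol l\in\mathbb Z_+^n$, the corrected procedure can be written as follows.

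**Procedure** *greedy*$'(s)$

Step 0: Put $\boldsymbol x:=\boldsymbol l$ and $E:=N$.

Step 1: Choose $i\in E$ with the largest $\Delta_i(x_i)$, taking the smallest index in a tie.

Step 2: Increase $x_i$ by $\alpha=\min\{s,\widehat c(\boldsymbol x,i)\}$. If $\alpha<s$, delete $i$ from $E$.

Step 3: If $E=\emptyset$, return $\boldsymbol x^{(s)}:=\boldsymbol x$. Otherwise repeat from Step 1. □

**Theorem 2.1** (Theorem 3.2 of Moriguchi and Shioura (2004)). *If some optimal solution is at least $\boldsymbol l$, then some optimal solution satisfies $x^*_j\ge\max\{l_j,\,x_j^{(s)}-s+1\}$ for all $j$.*

Algorithm *GAP*$'$ starts with $\boldsymbol l=\boldsymbol0$ and $s=\lceil B/2n\rceil$. Each phase calls *greedy*$'(s)$, raises $\boldsymbol l$ to the bound of Theorem 2.1, and replaces $s$ by $\lceil s/2\rceil$. A phase begins with $B-l(N)\le2ns$, so it has at most $3n$ iterations. Hence, for any $\bar s\ge1$, the first phase with $s\le\bar s$ is completed after

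$$\mathrm O\big(n\log(2+B/(n\bar s))\big)\tag{2.1}$$

evaluations. By (1.1), the choice $\bar s=\max\{1,\varepsilon/n\}$ proves the upper bounds in Theorem 1.1 (a) and (b).

**Example 2.2.** Take the simple problem with $B=2ns$, $f_j(z)=-|z-1|$ for $j<n$, and $f_n=0$. Then $x^*_j=1$ and $x_j^{(s)}=s$ for $j<n$. The last variable absorbs all these errors, so $x^*_n-x_n^{(s)}=(n-1)(s-1)$. □

For a lower bound on all algorithms, the maximizer of each $f_j$ must be hidden from evaluations. We use a discrete form of a device from convex optimization (Nemirovsky and Yudin (1983), Braun et al. (2017)).

Put $m=n-1$ and $N'=\{1,\dots,m\}$. Let $L=2^h$ and let $\sigma$ be a positive integer. Write $a\in\{0,\dots,L-1\}$ with $h$ bits. For $0\le k\le h$, let $I_k(a)$ be the smallest real interval containing $\sigma a'$ for all $a'$ with the same $k$ leading bits as $a$. Define

$$\varphi_a(z)=-\max_{0\le k\le h}\ (\sigma L)^{h-k}\operatorname{dist}(z,I_k(a)).$$

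This function is concave and has the unique maximizer $\sigma a$. For $\boldsymbol a\in\{0,\dots,L-1\}^m$, let $f^{\boldsymbol a}$ be the objective with $f_j=\varphi_{a_j}$ $(j\in N')$ and $f_n=0$.

**Lemma 2.3.** *Evaluations of $f^{\boldsymbol a}$ can be answered by reading the bits of each $a_j$ in order, leading bit first, so that the following hold.*

(i) *If $\boldsymbol a$ is uniformly random, the expected number of bits read is at most twice the expected number of evaluations.*

(ii) *For each deterministic algorithm there is an $\boldsymbol a$ for which each evaluation reads at most one new bit.*

*Proof.* Let $z\ne\sigma a$ be an integer, and let $k$ be the least index with $z\notin I_k(a)$. The terms with smaller index vanish. For $k'>k$,

$$\operatorname{dist}(z,I_{k'}(a))\le\operatorname{dist}(z,I_k(a))+\sigma(L-1)\le\sigma L\operatorname{dist}(z,I_k(a)),$$

because the last distance is at least one. Thus the maximum is attained at $k$. It therefore suffices to read bits until $z$ lies outside the current interval or all bits are known. The two values of a new bit give disjoint intervals, so at least one of them stops the reading. A random bit does so with probability at least $1/2$, which gives (i). An adversary can always choose such a value, which gives (ii). □

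**Theorem 2.4.** *Let $m\ge32$ and $0\le\varepsilon<B/2$. Suppose that an algorithm of cost $q$ estimates $x_n^*$ to within $\varepsilon$ for the simple problem. Then*

$$q\ge\frac m3\qquad\text{and}\qquad q\ge\frac m{40}\log_2\frac{B}{36(m+\varepsilon\sqrt m)}.$$

*If the algorithm is deterministic, then also $q\ge m\log_2\frac{B}{4(m+\varepsilon)}$.*

*Proof.* If $f_j(z)=-z$ for all $j\in N'$ and $f_n=0$, then $x^*_n=B$. Changing one $f_j$ to $f_j(z)=z$ gives $x_n^*=0$. So on the first instance each $f_j$ $(j\in N')$ must be evaluated with probability at least $1/3$, and $q\ge m/3$.

For the other bounds we may assume $B\ge m$. Take $\sigma=1$, and let $L=2^h$ satisfy $B/2<mL\le B$. The unique optimal solution for $f^{\boldsymbol a}$ has $x^*_n=B-a(N')$.

For a deterministic algorithm, use Lemma 2.3 (ii), and let $h_j$ be the number of bits of $a_j$ that are read. Then $\sum_jh_j\le q$. The estimate is valid for all values of the unread bits, so by convexity

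$$2\varepsilon\ge\sum_{j\in N'}(2^{h-h_j}-1)\ge mL\,2^{-q/m}-m.$$

This gives the deterministic bound.

For a randomized algorithm, let $\boldsymbol a$ be uniform and put $\kappa=\lfloor40q/m\rfloor$. Suppose $\kappa<h$. With probability at least $9/10$, at most $20q$ bits are read. In that case the bit of weight $w=2^{h-\kappa-1}$ is unread in $m'\ge m/2$ of the numbers $a_j$. Given the run and all other bits, $a(N')$ is a constant plus $w$ times a binomial variable with parameters $m'$ and $1/2$. Each value of this variable has probability at most $1/\sqrt{m'}$. Hence

$$\frac23\le\frac1{10}+\Big(\frac{2\varepsilon}w+1\Big)\sqrt{\frac2m},$$

and $m\ge32$ gives $w\le9\varepsilon/\sqrt m$. Whether or not $\kappa<h$, we thus have $L2^{-\kappa}\le\max\{1,18\varepsilon/\sqrt m\}$. The bound follows from $L>B/2m$. □

Theorem 2.4 proves the lower bounds in Theorem 1.1 (a) and (c).

## 3 Lower Bound for the General Problem

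In the simple problem $x_n^*$ is determined by a sum, in which random errors cancel. We now construct constraints under which $x_n^*$ jumps when one of the level sets of $\boldsymbol a$ belongs to an error-correcting code. As in Ben-Sasson et al. (2005), membership is hard to detect because every parity check involves many bits. In our construction the algorithm does not know which level to test, and each relevant bit is the last of $h$ bits that must be read in order. This produces the logarithmic factor.

In the construction, $L=2^h$ exceeds a sufficiently large absolute constant, $m\ge L^8$, and $B\ge mL$. Put

$$\sigma=\Big\lfloor\frac B{mL}\Big\rfloor,\qquad\delta=\Big\lceil\frac m{L^3}\Big\rceil,\qquad g=4L\delta,\qquad p=\Big\lceil\frac m{10L}\Big\rceil,$$

$$k_t=\Big\lfloor\frac{m(L-t)}L\Big\rfloor+\delta\quad(1\le t\le L-1),\qquad K=\sum_tk_t.$$

Then $4m/L^2\le g\le8m/L^2$ and $2g+2\delta\le k_t\le m$.

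The level sets of $\boldsymbol a$ are $S_t=\{j\in N'\mid a_j\ge t\}$, and $a(A)=\sum_t|A\cap S_t|$ for $A\subseteq N'$. We call $\boldsymbol a$ *balanced* if $k_t-2\delta\le|S_t|\le k_t$ for all $t$. If the $a_j$ are uniform and pairwise independent, Chebyshev's inequality gives

$$\Pr[\boldsymbol a\text{ is not balanced}]\le\frac{Lm}{4\delta^2}\le\frac1{4L}\le0.01.\tag{3.1}$$

For odd $t$, put $G_t=\{j\in N'\mid a_j\in\{t-1,t\}\}$. These $L/2$ sets partition $N'$ and do not depend on the last bits of the $a_j$. An element $j\in G_t$ lies in $S_t$ exactly when the last bit of $a_j$ is one.

For a $p\times m$ matrix $M$ over $\mathbb F_2$, let $\mathcal C=\{H\subseteq N'\mid M\chi_H=\boldsymbol0\}$, where $\chi_H$ is the characteristic vector of $H$. We call $\boldsymbol a$

- *regular* if, for every odd $t$ and every nonzero row vector $y\in\mathbb F_2^p$, the vector $yM$ has more than $m/2L$ ones in $G_t$;
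- *close* if $|S_t\triangle H|<2g$ for some $t$ and some $H\in\mathcal C$.

**Lemma 3.1.** *There is a matrix $M$ such that:*

(i) *$|H\triangle H'|\ge4g$ for all distinct $H,H'\in\mathcal C$;*

(ii) *a uniform $\boldsymbol a$ is regular with probability at least $0.99$;*

(iii) *a uniform $\boldsymbol a$ is both balanced and close with probability at most $0.01$.*

*Proof.* Choose $M$ uniformly and independently of $\boldsymbol a$. The number $V$ of subsets of $N'$ with at most $4g$ elements satisfies

$$V\le(em/4g)^{4g}\le2^{64mh/L^2}.$$

A fixed nonempty set lies in $\mathcal C$ with probability $2^{-p}$. Since $\mathcal C$ is closed under symmetric difference, (i) fails with probability at most $V2^{-p}$.

If $\boldsymbol a$ is balanced and $|Z|<2g$, then $S_t\triangle Z$ is nonempty. Hence $\boldsymbol a$ is balanced and close with probability at most $LV2^{-p}$.

For fixed odd $t$ and $y\neq0$, the number of ones of $yM$ in $G_t$ is binomial with parameters $m$ and $1/L$. By the Chernoff bound, $\boldsymbol a$ fails to be regular with probability at most $L2^pe^{-m/8L}$.

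All three bounds tend to zero as $L\to\infty$, uniformly in $m\ge L^8$. By Markov's inequality, some $M$ has all three properties. □

Fix such a matrix. For $A\subseteq N'$ define

$$r_t(A)=\min\Big\{|A|,\ \ k_t,\ \ \min_{H\in\mathcal C,\ |H|\le k_t}\big(k_t-g+|A\setminus H|\big)\Big\},$$

and put

$$r(A)=\sigma\sum_{t=1}^{L-1}r_t(A),\qquad r(A\cup\{n\})=B.\tag{3.2}$$

Each $r_t$ is the rank function of an elementary split matroid (Bérczi et al. (2023)). Matroids with many planted sets of low rank were also used for lower bounds by Balcan and Harvey (2018). We verify directly the property that we need.

**Lemma 3.2.** *The function $r$ is nondecreasing and submodular, and $r(\emptyset)=0$.*

*Proof.* Clearly $r_t$ is nondecreasing and $r_t(\emptyset)=0$. Each term in its definition has the form $c+|A\setminus H|$, where $(H,c)$ is $(\emptyset,0)$, $(N',k_t)$, or $(H,k_t-g)$ with $H\in\mathcal C$. Let $(H,c)$ and $(H',c')$ attain the minimum for $A$ and $A'$, respectively.

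If $H\subseteq H'$, then

$$|A\setminus H|+|A'\setminus H'|\ge|(A\cap A')\setminus H|+|(A\cup A')\setminus H'|,$$

and the submodular inequality follows. The case $H'\subseteq H$ is symmetric. Otherwise $H$ and $H'$ are distinct members of $\mathcal C$ of size at most $k_t$, so $|H\cap H'|\le k_t-2g$ by Lemma 3.1 (i). Then

$$r_t(A)+r_t(A')\ge2(k_t-g)+|A\cap A'|-|H\cap H'|\ge k_t+|A\cap A'|,$$

which is at least $r_t(A\cup A')+r_t(A\cap A')$.

Since $\sigma K\le B$, we have $r(A)=\min\{B,\ \sigma\sum_tr_t(A\cap N')+B|A\cap\{n\}|\}$ for all $A\subseteq N$. The minimum of a constant and a nondecreasing submodular function is nondecreasing and submodular. □

Put $\theta=B-\sigma K+3\sigma L\delta$.

**Lemma 3.3.** *Let $\boldsymbol a$ be balanced, and let $\boldsymbol x^*$ be any optimal solution of* (GAP) *with objective $f^{\boldsymbol a}$ and constraints* (3.2).

(i) *If $\boldsymbol a$ is not close, then $x^*_n\le\theta-\sigma L\delta$.*

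(ii) *If $S_t\in\mathcal C$ for some $t$, then $x^*_n\ge\theta+\sigma L\delta$.*

*Proof.* (i) For $H\in\mathcal C$ with $|H|\le k_t$ we have

$$|S_t\cap H|=\tfrac12\big(|S_t|+|H|-|S_t\triangle H|\big)\le k_t-g.$$

Hence $|A\cap S_t|\le r_t(A)$ for all $A\subseteq N'$, and summing over $t$ gives $\sigma a(A)\le r(A)$. All the $f_j$ can therefore be maximized simultaneously, so $x_j^*=\sigma a_j$ for $j\in N'$. It follows that

$$x^*_n=B-\sigma\sum_t|S_t|\le B-\sigma K+2\sigma L\delta.$$

(ii) We have $x^*_j\le\sigma a_j$ for $j\in N'$, since otherwise moving resource from $j$ to $n$ would preserve feasibility and increase the objective. Thus

$$x^*(N')\le r(S_t)+\sigma a(N'\setminus S_t)=\sigma\sum_{t'}\big(r_{t'}(S_t)+|S_{t'}\setminus S_t|\big).$$

For $t'>t$ the summand is at most $k_{t'}$, because $S_{t'}\subseteq S_t$. For $t'<t$ it is at most $|S_t|+|S_{t'}\setminus S_t|=|S_{t'}|\le k_{t'}$. For $t'=t$ it is at most $k_t-g$. Hence $x_n^*\ge B-\sigma K+4\sigma L\delta$. □

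**Theorem 3.4.** *Let $L=2^h$ be sufficiently large, $m\ge L^8$, $B\ge mL$, and $\varepsilon<B/2L^3$. Suppose that a randomized algorithm estimates $x_n^*$ to within $\varepsilon$ for every objective $f^{\boldsymbol a}$ under the fixed constraints* (3.2). *Then its cost is at least $mh/32$.*

*Proof.* Say that the algorithm *accepts* if its estimate exceeds $\theta$. Note that $\sigma L\delta\ge B/2L^3>\varepsilon$. Let $\mathcal D_0$ be the uniform distribution of $\boldsymbol a$. By (3.1) and Lemmas 3.1 (iii) and 3.3 (i), the acceptance probability under $\mathcal D_0$ is at most $1/3+0.02$.

For odd $t$, define a distribution $\mathcal D_t$ as follows. First draw the $h-1$ leading bits of all $a_j$ uniformly. These bits determine whether $\boldsymbol a$ is regular. If it is, draw the last bits uniformly subject to $M\chi_{S_t}=\boldsymbol0$. Otherwise draw them uniformly without restriction.

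Fix regular leading bits and a set $Q\subseteq G_t$ with $|Q|\le m/2L$. By regularity, the columns of $M$ indexed by $G_t\setminus Q$ have rank $p$. So every assignment of the last bits outside $G_t\setminus Q$ extends to the same positive number of solutions of $M\chi_{S_t}=\boldsymbol0$. Thus $\mathcal D_t$ is well defined, and the last bits outside $G_t\setminus Q$ are uniform and independent. This has two consequences.

First, the $a_j$ are uniform and pairwise independent under $\mathcal D_t$, since $m/2L\ge2$. By (3.1) and Lemmas 3.1 (ii) and 3.3 (ii), the acceptance probability under $\mathcal D_t$ is at least $2/3-0.02$.

Second, answer the evaluations as in Lemma 2.3, and condition on the leading bits and on the random choices of the algorithm. Every run that reads at most $m/2L$ last bits in $G_t$ then has the same probability under $\mathcal D_0$ and $\mathcal D_t$. The two acceptance probabilities differ by more than $1/4$. Hence, under $\mathcal D_0$, more than $m/2L$ last bits in $G_t$ are read with probability at least $1/4$.

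Summing over the $L/2$ disjoint sets $G_t$, we see that the expected number of last bits read under $\mathcal D_0$ is at least $m/16$. The last bit of $a_j$ is read only after all its other bits, so the expected number of all bits read is at least $mh/16$. Lemma 2.3 (i) completes the proof. □

*Proof of the lower bound in Theorem 1.1 (b).* Put $R=B/(n+\varepsilon)$. If $R$ is below any fixed constant, the bound $q\ge m/3$ of Theorem 2.4 suffices, so let $R$ be large.

If $R>n$, then $B/(m+\varepsilon\sqrt m)\ge R/\sqrt n\ge\sqrt R$, and Theorem 2.4 gives $q=\Omega(n\log R)$.

If $R\le n$, let $L$ be the largest power of two with $L^8\le R/2$. Then $m\ge L^8$, $B\ge nR\ge mL$, and $\varepsilon<B/R\le B/2L^3$. Theorem 3.4 gives $q=\Omega(n\log R)$. □

## 4 A Randomized Procedure for the Nested Problem

We now show that the factor $n-1$ in (1.1) can be reduced to $\mathrm O(\sqrt n)$ for nested constraints. By translation we take $\boldsymbol l=\boldsymbol0$, and we may assume $d_j\le B$. Cut $\{0,\dots,d_j-1\}$ into consecutive *blocks* of $s$ integers, the last of which may be shorter. Draw one *sample* uniformly and independently from each block. Modify Step 1 of *greedy*$'(s)$ as follows:

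> In place of $\Delta_j(x_j)$, use $\Delta_j(z)$, where $z$ is the sample of the block that begins at $x_j$.

An index $j$ is deleted from $E$ as soon as $x_j=d_j$, and samples are drawn only when needed. Random offsets are used in a similar way to cancel rank errors in quantile summaries (Agarwal et al. (2013)).

**Theorem 4.1.** *For the nested problem, the modified procedure makes $\mathrm O(B/s+n)$ evaluations and returns a feasible solution $\widetilde{\boldsymbol x}$. There is an optimal solution $\boldsymbol x^*$, independent of the samples, such that*

$$\mathbb E\,\|\widetilde{\boldsymbol x}-\boldsymbol x^*\|_\infty\le33\,s\sqrt{B/s+n}.$$

*Proof.* There are at most $B/s+n$ iterations. The output is a maximal admissible vector, and hence is feasible.

Call a pair $(j,z)$ with $0\le z<d_j$ a *unit*. Sort the units by decreasing $\Delta_j(z)$, breaking ties by increasing $j$ and then increasing $z$. The position of a unit is its *time*. A *scan* starts from $\boldsymbol x=\boldsymbol0$ and processes the units one at a time. It *accepts* $(j,z)$, increasing $x_j$ by one, if the result is admissible. We compare three scans.

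- The *exact* scan processes each unit at its own time. This is *greedy*$'(1)$, so its output $\boldsymbol x^*$ is optimal by Theorem 2.1.
- The *sampled* scan processes all units of a block, in order, at the time of its sample. Its output is $\widetilde{\boldsymbol x}$.
- The *late* scan processes all units of a block, in order, at the time of its last unit.

At any moment of a scan, let $u_j$ count the processed units of $j$. Then $\boldsymbol x$ is a maximal admissible vector below $\boldsymbol u$. The admissible vectors form an integral polymatroid, so all such maximal vectors have the same sum (see Fujishige (1991)). For nested constraints this sum is

$$\min_{0\le k\le n}(b_k+u_{k+1}+\dots+u_n),\qquad\text{where } b_0=0,\ b_n=B.$$

A unit $(i,z)$ is accepted exactly when this minimum increases as $u_i$ passes from $z$ to $z+1$, that is, when

$$z<c_i(\boldsymbol u):=\min_{k\ge i}\Big(b_k-\sum_{i<j\le k}u_j\Big)-\min_{k<i}\Big(b_k+\sum_{k<j<i}u_j\Big).\tag{4.1}$$

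The function $c_i$ is nonincreasing and does not depend on $u_i$.

Let $\boldsymbol u(\tau)$, $\widetilde{\boldsymbol u}(\tau)$, and $\boldsymbol u^-(\tau)$ be the counts up to time $\tau$ in the exact, sampled, and late scans. We have $\boldsymbol u^-\le\boldsymbol u$ and $\boldsymbol u^-\le\widetilde{\boldsymbol u}$. So if the late scan rejects a unit of $i$, then by (4.1) the other two scans reject all later blocks of $i$. Discard these later blocks. The discarded set does not depend on the samples, and $\boldsymbol x^*$ and $\widetilde{\boldsymbol x}$ are unchanged.

For each $i$, all but at most one of the remaining blocks have size $s$ and are fully accepted by the late scan. Hence at most $B/s+n$ blocks remain. From now on the counts refer only to these blocks, and (4.1) remains valid. Put

$$Z=\max_{k,\tau}\Big|\sum_{j\le k}\big(\widetilde u_j(\tau)-u_j(\tau)\big)\Big|,\qquad D=\max\{s,4Z\}.$$

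By (4.1), $|c_i(\widetilde{\boldsymbol u}(\tau))-c_i(\boldsymbol u(\tau))|\le4Z$ for all $i$ and $\tau$. Suppose that the exact or the sampled scan accepts $(i,z)$ at time $\tau$, where $z\ge D$. The unit $(i,z-D)$ lies in an earlier block, so the other scan processes it before time $\tau$. By (4.1) and the monotonicity of $c_i$, that scan accepts it. Therefore $\|\widetilde{\boldsymbol x}-\boldsymbol x^*\|_\infty\le D$.

It remains to bound $Z$. For a block $\beta$, let $j_\beta$ be its variable, $w_\beta\le s$ its size, and $T_\beta$ the time of its sample. The $T_\beta$ are independent, and $\mathbb E\,\widetilde{\boldsymbol u}(\tau)=\boldsymbol u(\tau)$. Symmetrization with independent uniform signs $\xi_\beta$ gives $\mathbb EZ\le2\,\mathbb E\max_kY_k$, where

$$Y_k=\max_\tau\Big|\sum_{\beta:\ j_\beta\le k,\ T_\beta\le\tau}\xi_\beta w_\beta\Big|.$$

Condition on all the $T_\beta$. Then $(Y_k)$ is a nonnegative submartingale, and the sums defining $Y_n$ form a martingale in $\tau$. Applying Doob's inequality twice, as in Wichura (1969), we obtain

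$$\mathbb E\max_kY_k^2\le4\,\mathbb EY_n^2\le16\sum_\beta w_\beta^2\le16s^2(B/s+n).$$

Thus $\mathbb EZ\le8s\sqrt{B/s+n}$, and $\mathbb ED\le s+4\,\mathbb EZ\le33s\sqrt{B/s+n}$. □

*Proof of the upper bound in Theorem 1.1 (c).* Run *GAP*$'$ through the first phase with $s\le\bar s=\max\{1,\varepsilon/(141\sqrt n)\}$. If $s=1$, the output is optimal. Otherwise translate the problem by the updated $\boldsymbol l$, which leaves at most $ns$ units, and apply Theorem 4.1 with the same $s$. The expected error is at most $47s\sqrt n\le\varepsilon/3$, so the output is $\varepsilon$-accurate with probability at least $2/3$. The number of evaluations is bounded by (2.1). □

Finally, we comment on the scope of these results. The lower bounds extend to real variables. If each $f_j$ is interpolated linearly, one evaluation can be simulated by two at integers, and our bounds on $x_n^*$ do not use the integrality of $\boldsymbol x^*$. After rescaling, the continuous general problem therefore needs $\Omega(n\log(B/\varepsilon))$ evaluations for $0<\varepsilon<B/2$, even with randomization.

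The tree and network constrained problems of Hochbaum (1994) lie between the simple and the general problem, so Theorem 1.1 (a) settles their deterministic complexity. For randomized phases with $\mathrm O(n)$ evaluations, our results place the best two-sided error between the orders $\sqrt n\,s$ and $ns$. We have not determined it for these two classes.
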